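# The Price of Locality in Distributed Predictive Control: A Fractional Power Law for Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed truncated predictive control, each agent of a network uses states and $k$-step forecasts from within $\kappa$ hops. This costs, at every time step, a regret exponentially small in $\kappa$. We ask how much of that loss is forced by the information constraint when agents have memory, have no communication channel, and know a bound $\sigma$ on the forecast errors. On a linear-quadratic transport line, the best centralized regret per node and step is of order $\mathcal R_0=\sigma^2+4^{-k}$. We prove that every local controller, including nonlinear and randomized ones, has worst-case regret $\Omega(\mathcal R_0^{\kappa/(\kappa+1)})$, and that this exponent is attained. We then consider uniformly controllable networks of subexponential growth with well-conditioned convex costs, bounded node dimensions, and nonzero actuator gains bounded below. For every radius above a constant, we construct a controller whose long-run regret per node and step is a power of $\sigma$ plus a term exponentially small in $k$. The power tends to $2$ as $\kappa$ grows, and is $2-O(1/\kappa)$ on meshes.

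## I. INTRODUCTION

An agent in a large network usually sees only its surroundings and has reliable forecasts only for the near future. Both restrictions have been studied through decay properties of optimal control. Spatial decay justifies truncating an optimal feedback law to $\kappa$ hops [2], and temporal decay justifies planning only $k$ steps ahead [3], [4].

Xu, Kar and Qu [1] combined the two in Distributed Truncated Predictive Control (DTPC). With exact forecasts, its dynamic regret over $T$ steps is $O((\delta^\kappa+\delta^k)T)$ for some $\delta<1$. To keep this bound constant, both $k$ and $\kappa$ must grow like $\log T$.

The two resources are not symmetric, however. A disturbance that has not yet been forecast is unknown to everybody. A distant disturbance is known to somebody $k$ steps before it acts, and that agent can reveal it through small changes in its input. Such signals compete with forecast errors, since an observer sees only the sum of the two. This raises the following question: *what is the smallest regret permitted by $\kappa$-hop observations and $k$-step forecasts of accuracy $\sigma$?*

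**Contribution.** We show that locality changes the *exponent* of the centralized regret.

1. On an explicit system satisfying the assumptions of [1], every local controller has worst-case regret per node and step at least a constant times the centralized regret raised to the power $\kappa/(\kappa+1)$ (Theorem 1). The bound allows arbitrary memory and signaling.
2. On that system the exponent is exact for every $\kappa\ge1$. The bound is tight up to an absolute constant when forecasts are exact or the prediction horizon is long (Theorem 2).
3. For general networks satisfying Assumptions 1–3, which are uniform versions of hypotheses in [1], the term $\delta^\kappa T$ can be removed (Theorem 3). With exact forecasts, a constant radius and $k=\Theta(\log T)$ give regret bounded in $T$, whereas DTPC can have linear regret.

Our controllers make the same online observations as DTPC. Unlike DTPC, they use memory, a bound on the forecast errors, and roles assigned to the agents at design time.

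**Notation.** Norms are Euclidean or the induced operator norms. The block of $v$ at node $i$ is $v[i]$, graph distance is $d_{\mathcal G}$, and $\mathcal N^r[i]$ is the ball of radius $r$ around $i$. A matrix has *range* $r$ if its $(i,j)$ block vanishes whenever $d_{\mathcal G}(i,j)>r$. We write $s_+=\max(s,0)$, $\mathsf h$ for differential entropy, and $\mathsf I$ for mutual information.

## II. PROBLEM SETUP AND PRELIMINARIES

### A. Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N$ nodes, and let $A,B$ have range one. The problem is

$$
\min\ \sum_{t=0}^{T}f_t(x_t)+\sum_{t=0}^{T-1}c_t(u_t)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}
$$

where $x_0$ is given, $f_t(x)=\sum_i f_t[i](x[i])$, and $c_t$ is separable in the same way. The offline optimum is $(x^*,u^*)$. The dynamic regret $\mathrm{Reg}$ is the controller's cost minus the optimal cost.

The data of node $i$ at time $s$ are $I_s[i]=(w_s[i],f_s[i],c_s[i])$. At time $t$, forecasts $I_{s|t}[i]$ are issued for $t\le s<t+k$. As in [1], states are observed exactly, and all agents that see a node receive the same forecasts for it.

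**Definition 1.** A controller is *$(k,\kappa)$-local* if $u_t[i]$ is a measurable function of a shared random seed and of the states $x_\tau[j]$ and forecasts $I_{s|\tau}[j]$ with $\tau\le t$ and $j\in\mathcal N^\kappa[i]$. Its design may depend on $\mathcal G,A,B,T$ and the accuracy level defined next.

**Definition 2.** A forecast $(\hat w,\hat f,\hat c)$ of node data $(w,f,c)$ has *error at most $\phi$* if $\|\hat w-w\|\le\phi$, $\|\nabla\hat f(y)-\nabla f(y)\|\le\phi\|y\|$ for all $y$, and likewise for $\hat c$. Forecasts are *$(\sigma,\gamma)$-accurate* if every $I_{t+n|t}[i]$ has error at most $\sigma\gamma^{-n}$. When $\gamma=1$ we call them *$\sigma$-accurate*.

Under [1, Assumption 4], a parameter error $\phi$ gives an error of at most $L\phi$ in this sense.

### B. The Transport Line

Our example is the path $1,\dots,N$ with scalar states,

$$
x_{t+1}[i]=x_t[i-1]+u_t[i]+w_t[i],\qquad x_t[0]:=0,\quad x_0=0,\quad |w_t[i]|\le1. \tag{2}
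$$

Its costs are known to all agents: $c_t[i](u)=u^2$ and $f_t[i](x)=x^2/2$, except that $f_t[i](x)=x^2$ when $i=N$ or $t=T$. One may think of items moving along a conveyor and being adjusted at each station. The system satisfies the assumptions of [1]. In particular, $B=I$, and the gain $K=A$ makes every truncated closed loop zero.

Its minimax regret per node and step is

$$
\mathcal R(k,\kappa,\sigma)=\sup_N\ \limsup_{T\to\infty}\ \frac1{NT}\ \inf\ \sup\ \mathbb E\,\mathrm{Reg},
$$

where the infimum is over $(k,\kappa)$-local controllers and the inner supremum is over disturbances with $\sigma$-accurate forecasts.

## III. BACKGROUND

### A. Truncated Predictive Control

In DTPC, agent $i$ solves a $k$-step version of (1) with the states outside $\mathcal N^\kappa[i]$ set to zero, and applies its own first input. Let $\Phi_n$ be the cumulative squared error of the $n$-step forecasts. For small enough errors, and suppressing the dependence on $N$, [1, Theorem 2] gives

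$$
\mathrm{Reg}=O\Big(\sqrt{T\textstyle\sum_n\delta^n\Phi_n+T^2(\delta^{2\kappa}+\delta^{2k})}+\sum_n\delta^n\Phi_n\Big). \tag{3}
$$

For $\sigma$-accurate forecasts this is $O(\sigma+\delta^\kappa+\delta^k)$ per step.

### B. Prior Results

Later work based on system level synthesis also bounds the loss by a function of the radius. Zhou and Matias [5] obtain exponentially small cost gaps for LQR, and [6, Section III] treats unreliable predictions.

The closest lower bound is due to Lin, Gan, Qu, Kanoria and Wierman [7]. For networked online convex optimization, they bound the competitive ratio of every decentralized algorithm from below in terms of the lookahead and the radius. A competitive ratio is a supremum over all horizons, including short ones. It therefore does not show that the spatial loss recurs at every step.

Signaling through a plant goes back to Witsenhausen [8], and hiding messages in the low-order digits of an input to Bismut [9] and Sandell and Athans [10]. Quantization strategies and information-theoretic lower bounds give constant-factor approximations for problems with two controllers [11], [12]; see also [13]. We take both ideas from that literature. To our knowledge, the dependence of minimax regret on radius and forecast accuracy has not been determined before.

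Our algorithm also borrows modulo precoding [14], overlapping domain decomposition [15], quantization with a shrinking range [16], and ball growing [17].

## IV. ALGORITHM DESIGN

The agents maintain approximate optimal multipliers on a thin set of nodes and use them as boundary values for local problems. They publish corrections to these values through the plant. The amplitude of a signal is exponential in its number of bits, so each correction is divided among a team of agents.

### A. Skeletons

**Definition 3.** An *$(r,h)$-skeleton* consists of

- a set $\mathcal S\subseteq\mathcal V$;
- a partition of $\mathcal V\setminus\mathcal S$ into *cells* of $d_{\mathcal G}$-diameter at most $r$, any two of which are at distance at least $3$;
- pairwise disjoint *teams* $\mathcal T_j\subseteq\mathcal N^r[j]$ of size $h$, one for each $j\in\mathcal S$.

Taking $\mathcal S=\mathcal V$ always gives $h=1$. Appendix A proves the following.

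**Lemma 1.** If all balls of radius $r$ have at most $V(r)$ nodes, there is an $(r,h)$-skeleton for every positive integer $h\le\lfloor r/4\rfloor/\log_2(2V(r))$. On a product of $D$ paths, there is one for every positive integer $h\le r/(2D^2)$.

Let $\Omega_i$ be the union of $\mathcal N^r[i]$ and all cells within distance $2$ of it. Then $\Omega_i\subseteq\mathcal N^{2r+2}[i]$. Since cells are at least $3$ apart, every node outside $\Omega_i$ but within distance $2$ of it belongs to $\mathcal S$.

### B. Signaling Predictive Control

For multipliers $\lambda=(\lambda_0,\dots,\lambda_{T-1})$, put $\lambda_T=0$, $X_0=x_0$, and

$$
X_s(\lambda)=(\nabla f_s)^{-1}(\lambda_{s-1}-A^\top\lambda_s),\qquad U_s(\lambda)=(\nabla c_s)^{-1}(-B^\top\lambda_s),
$$

$$
R_s(\lambda)=X_{s+1}(\lambda)-AX_s(\lambda)-BU_s(\lambda)-w_s .
$$

The KKT conditions of (1) read $R(\lambda^*)=0$, $x^*=X(\lambda^*)$ and $u^*=U(\lambda^*)$. Let $X^t,U^t,R^t$ be the same maps built from the latest forecasts $I_{s|\min(s,t)}$.

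The algorithm uses a planning horizon $1\le H\le k-2$, a local stabilizing gain $K$, and the scales

$$
E_t(s)=\Gamma\big(\varepsilon\gamma^{-(s-t)_+}+\gamma^{\min(s,t)}\big),\qquad \varepsilon=\sigma+\gamma^H. \tag{4}
$$

We choose $H,K,\Gamma,\gamma$ in Section VI. For each node dimension, fix a finite $\gamma/2$-net of the ball of radius $2$, and call its points *codewords*. Each $j\in\mathcal S$ has *registers* $\beta^t_s[j]$ for $0\le s<T$, with $\beta^0=0$.

**Algorithm 1: Signaling Predictive Control (SPC).** For $t=0,\dots,T-1$:

1. For each node $i$, let $W=\{0,\dots,\min(t+H,T-1)\}\times\Omega_i$. Outside $W$, fix $\lambda_s[j]=\beta^t_s[j]$ for $j\in\mathcal S$ and $\lambda_s[j]=0$ otherwise. Solve $R^t(\lambda)=0$ on $W$, and call the result $\lambda^{i,t}$.
2. For $j\in\mathcal S$ and $t<s\le\min(t+H,T-1)$, let $q$ be the codeword nearest to $(\lambda^{j,t}_s[j]-\beta^t_s[j])/E_t(s)$, with a fixed rule for ties. Set $\beta^{t+1}_s[j]=\beta^t_s[j]+E_t(s)q$. Other registers do not change.
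3. Divide the at most $H$ codewords of $j$ evenly among the nodes of $\mathcal T_j$. These are their messages.
4. Agent $i$ forms the nominal input
$$\bar u_t[i]=\big(U^t_t(\lambda^{i,t})-K(x_t-X^t_t(\lambda^{i,t}))\big)[i]$$
and perturbs it, as in Lemma 3 below, to publish the messages.

## V. MAIN RESULTS

### A. The Transport Line

In this subsection, $k,\kappa\ge1$, $0\le\sigma\le1/2$, and $\mathcal R_0=\sigma^2+4^{-k}$. The constants $c\in(0,1)$ and $C$ are absolute. The centralized minimax regret per node and step is $\Theta(\mathcal R_0)$, as shown in Section VI-A.

**Theorem 1.** Let $N,T\ge2\kappa+2$. For every $(k,\kappa)$-local controller of (2), some instance with $\sigma$-accurate forecasts has

$$
\mathbb E\,\mathrm{Reg}\ge c\,NT\,\sigma^{2\kappa/(\kappa+1)}. \tag{5}
$$

If also $N,T\ge2k$, some such instance has $\mathbb E\,\mathrm{Reg}\ge c\,NT\,\mathcal R_0^{\kappa/(\kappa+1)}$.

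**Theorem 2.** Let $m=\min\{k,\lfloor\log_2(1/\sigma)\rfloor\}$, so that $\mathcal R_0=\Theta(4^{-m})$. Then

$$
c\,\mathcal R_0^{\kappa/(\kappa+1)}\le\mathcal R(k,\kappa,\sigma)\le C\,2^{C\sqrt{m\log m}}\,\mathcal R_0^{\kappa/(\kappa+1)} .
$$

The factor $2^{C\sqrt{m\log m}}$ can be omitted if $\sigma=0$ or $k\ge C(\kappa+\log_2(1/\sigma))^3$.

Thus $\mathcal R=\mathcal R_0^{\kappa/(\kappa+1)+o(1)}$ as $\mathcal R_0\to0$, uniformly in $\kappa$. With exact forecasts, one-hop agents with horizon $2k$ match a centralized controller with horizon $k$ up to a constant. With inexact forecasts and any horizon, one-hop agents pay at least order $\sigma$, while a centralized controller with a long horizon pays order $\sigma^2$.

Theorem 1 also shows when an additive term exponential in $\kappa$ is necessary.

**Corollary 1.** Let $N,T\ge2\kappa+2$ and $G\ge1$. Suppose a $(k,\kappa)$-local controller of (2) satisfies $\mathbb E\,\mathrm{Reg}\le NT(\alpha+G\sigma^2)$ on all $\sigma$-accurate instances, for all $\sigma\le1/2$. Then $\alpha\ge\frac c2\left(\frac{c}{2G}\right)^\kappa$.

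*Proof.* Apply (5) with $\sigma^2=(c/(2G))^{\kappa+1}$. ∎

Here $\Phi_n\le NT\sigma^2$. Hence any improvement of (3) that is linear in $\sum_n\delta^n\Phi_n$, with a fixed coefficient, must retain a term $e^{-O(\kappa)}NT$. The next result removes that term at the price of a slightly smaller power of the error.

### B. General Networks

**Assumption 1.** $\|A\|,\|B\|\le L$, and $[B\ AB\ \cdots\ A^{d-1}B]$ has full row rank with smallest singular value at least $1/L$. Node state dimensions lie between $1$ and $L$. Nonzero entries of $B$ have absolute value at least $1/L$.

**Assumption 2.** All true and forecast node costs are twice continuously differentiable, are minimized at $0$, and have Hessians between $\mu I$ and $LI$, where $\mu>0$. Moreover, $\|x_0[i]\|,\|w_t[i]\|\le L$.

**Assumption 3.** $|\mathcal N^r[i]|\le V(r)$ for a nondecreasing function $V$ with $\log V(r)/r\to0$.

The bounds on node dimensions and on the entries of $B$ do not appear in [1]. Every fixed system satisfies them for some $L$, but they restrict families of systems. We do not need the assumption in [1] that truncated subsystems are stabilizable.

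**Theorem 3.** Under Assumptions 1–3, there are constants $C,b,\kappa_0>0$ and $\gamma\in(0,1)$, depending only on $L,\mu,d,V$, with the following property. Let $\kappa\ge\kappa_0$, $k\ge3$, $\sigma\in[0,1]$ and $r=\lfloor\kappa/5\rfloor$, and fix an $(r,h)$-skeleton. Then SPC, with suitable parameters, is $(k,\kappa)$-local. On every instance with $(\sigma,\gamma)$-accurate forecasts it satisfies

$$
\|x_t-x_t^*\|\le C\sqrt N\big(\sigma^{h/(h+b)}+\gamma^k+\gamma^{r+t}\big),\qquad \|x_t\|\le C\sqrt N, \tag{6}
$$

$$
\mathrm{Reg}\le CN\Big[\big(\sigma^{2h/(h+b)}+\gamma^{2k}\big)T+\gamma^{2r}\Big]. \tag{7}
$$

The spatial term $\gamma^{2r}$ is paid only once. By Lemma 1, the exponent of $\sigma$ can be made $2-O(\log(2V(\kappa))/\kappa)$, which tends to $2$ by Assumption 3. Above a constant radius it exceeds the exponent $1$ given by (3).

On meshes of fixed dimension, the exponent is $2-O(1/\kappa)$. Theorem 1 shows that this order cannot be improved, even on a path.

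## VI. PROOF

We prove Theorems 1 and 3 here, and the upper bounds of Theorem 2 in Appendix C.

**Step 1:** Write the regret on the line as a sum of squared estimation errors.

**Step 2:** Compare the information that must cross a cut with the information that a low-regret trajectory can carry. This proves Theorem 1.

**Step 3:** Show that the messages of SPC can be published and read locally.

**Step 4:** Show that the registers track the optimal multipliers.

**Step 5:** Deduce stability and regret. This proves Theorem 3.

### A. Proof of Step 1

Extend $w$ by zero outside its index range, and define

$$
g_t[i]=\sum_{n\ge0}2^{-n}w_{t+n}[i+n],\qquad a_t[i]=-2u_t[i]-x_t[i-1],\qquad \eta=a-g .
$$

Since agent $i$ sees $x_t[i-1]$, choosing $u_t[i]$ is equivalent to choosing $a_t[i]$.

**Lemma 2.** Every trajectory of (2) has $\mathrm{Reg}=\frac12\sum_{t<T}\sum_i\eta_t[i]^2$.

*Proof.* Write $y=x_t[i-1]$, $y'=x_{t+1}[i]$ and $g'=g_{t+1}[i+1]$, and omit the index $(t,i)$ elsewhere. From $y'=y+u+w$ and $g=w+g'/2$ we get

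$$
\tfrac12y^2+u^2+(y'^2+y'g')-(y^2+yg)=\tfrac12\eta^2+\big(w^2+wg'-\tfrac12g^2\big).
$$

Sum along a diagonal $t-i=\text{const}$. It starts with $y=0$ and ends with $g'=0$, so the left side telescopes to the cost of that diagonal. The last bracket does not depend on the inputs, and an offline controller can make $\eta=0$. ∎

Our lower bounds use a single random instance. Let $w=v+\xi$, where all entries are independent, $v_t[i]$ is uniform on $[-\frac12,\frac12]$, and $\xi_t[i]$ is uniform on $[-\sigma,\sigma]$. Every forecast of $w_t[i]$ equals $v_t[i]$. By conditioning on the seed, we may assume that the controller is deterministic.

No controller can make $a_t[i]$ depend on $\xi_t[i]$, so

$$
\mathbb E\,\eta_t[i]^2\ge\sigma^2/3. \tag{8}
$$

Similarly, if $t+n<T$, $i+n\le N$, and $a_t[i]$ does not depend on $v_{t+n}[i+n]$, then

$$
\mathbb E\,\eta_t[i]^2\ge4^{-n}/12. \tag{9}
$$

For centralized control, (8) and (9) with $n=k$ give the lower bound $\Omega(\mathcal R_0)$. The rule $a_t[i]=\sum_{n<k}2^{-n}w_{t+n|t}[i+n]$ matches it.

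For DTPC with terminal cost $\|x\|^2$, the truncated problem splits along diagonals, so (9) applies with $n=\kappa+1$. When $N,T\ge2\kappa+2$, its expected regret is therefore $\Omega(4^{-\kappa}NT)$ for every $k$, even with exact forecasts.

### B. Proof of Step 2 (Lower Bound)

To prove (5), we may assume that $\sigma>0$ and that the expected regret is finite. Put $T'=T-\kappa-1$. For $i\le N-\kappa-1$, define

$$
D_j=\frac1{T'}\sum_{t<T'}\mathbb E\,\eta_t[j]^2,\qquad \bar D_i=D_i+\frac1\kappa\sum_{j=i+1}^{i+\kappa}D_j .
$$

By (8), $\sigma^2\le3D_i$. Define $\hat g$ like $g$, with $v$ in place of $w$, so that $|g-\hat g|\le2\sigma$.

**What crosses the cut.** Fix $i$, and let $\omega_t=v_{t+\kappa+1}[i+\kappa+1]$ for $0\le t<T'$. Let $Z$ consist of all other entries of $v$ and all $\xi_t[j]$ with $j\le i$. Then $\omega$ is independent of $Z$, and $\mathsf h(\omega)=0$.

Set $Y_t[j]=a_t[j]-2\xi_t[j]$ and $\mathbf Y_t=(Y_t[i+1],\dots,Y_t[i+\kappa])$. The dynamics become

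$$
x_{t+1}[j]=\tfrac12\big(x_t[j-1]-Y_t[j]\big)+v_t[j].
$$

Agents $j\le i$ see only nodes up to $i+\kappa$. By induction on $t$, the states $x_t[j]$ for $j\le i+\kappa$ and the actions $a_t[j]$ for $j\le i$ are functions of $(Z,\mathbf Y_{<t})$. We bound $\mathcal I=\mathsf I(\omega;\mathbf Y_{<T'}\mid Z)$ from both sides.

We use the maximum entropy inequality [18]: a real variable that can be estimated from the conditioning variables with mean squared error $D$ has conditional entropy at most $\frac12\log(2\pi eD)$.

**Information required.** The difference $\hat g_t[i]-2^{-\kappa-1}\omega_t$ is a function of $Z$. Thus $(Z,\mathbf Y_{<T'})$ yields an estimate of $\omega_t$ with error $2^{\kappa+1}(a_t[i]-\hat g_t[i])$. Averaged over $t$, its mean square is at most

$$
4^{\kappa+1}(2D_i+8\sigma^2)\le26\cdot4^{\kappa+1}\bar D_i .
$$

Subadditivity of entropy and concavity of the logarithm give

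$$
\mathcal I\ge-\frac{T'}2\log\big(52\pi e\,4^{\kappa+1}\bar D_i\big). \tag{10}
$$

**Information available.** The variables $Y_t[j]$ have size of order one, but low regret forces them to be almost predictable. For $t\ge1$ and $i<j\le i+\kappa$, the identity $g_t[j]=2(g_{t-1}[j-1]-w_{t-1}[j-1])$ gives

$$
Y_t[j]-2\big(Y_{t-1}[j-1]-v_{t-1}[j-1]\big)=\eta_t[j]-2\eta_{t-1}[j-1]-2\xi_t[j]+2\xi_{t-1}[j-1].
$$

The quantity subtracted on the left is a function of $(Z,\mathbf Y_{<t})$, also when $j-1=i$. For $t=0$, predict $Y_0[j]$ by $\hat g_0[j]$. This is a function of $Z$, because its diagonal contains no entry of $\omega$.

With $\eta_{-1}=0$, the squared prediction error is in both cases at most

$$
3\big(\eta_t[j]^2+4\eta_{t-1}[j-1]^2+16\sigma^2\big).
$$

Its expectation, averaged over $t$ and $j$, is at most $3(1+4+48)\bar D_i\le160\bar D_i$.

The noises $\xi_t[j]$ with $i<j\le i+\kappa$ are independent of $(\omega,Z,\mathbf Y_{<t},a_t)$. Conditioning additionally on $a_t$ therefore shows that $\mathsf h(\mathbf Y_t\mid\omega,Z,\mathbf Y_{<t})\ge\kappa\log(4\sigma)$. By the chain rule, subadditivity and concavity,

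$$
\mathcal I\le\sum_{t<T'}\big[\mathsf h(\mathbf Y_t\mid Z,\mathbf Y_{<t})-\kappa\log(4\sigma)\big]\le\frac{\kappa T'}2\log\frac{20\pi e\,\bar D_i}{\sigma^2}. \tag{11}
$$

**Combining the bounds.** Inequalities (10) and (11) imply

$$
(208\pi e\,\bar D_i)^{\kappa+1}\ge\sigma^{2\kappa}.
$$

There are at least $N/2$ admissible values of $i$, and $\sum_i\bar D_i\le2\sum_jD_j$. Lemma 2 gives $\mathbb E\,\mathrm{Reg}\ge\frac T4\sum_jD_j$, which proves (5).

**The prediction horizon.** The entry $v_s[j]$ is not visible before time $s-k+1$, and it does not enter the state directly before time $s+1$. Its influence moves toward smaller indices by at most $\kappa$ nodes per step. By induction, for $t\le s$, the action $a_t[i]$ can depend on it only if $j-i\le(t-s+k)\kappa$.

Take $n=\lfloor k\kappa/(\kappa+1)\rfloor+1\le k$. Then $n>(k-n)\kappa$, so (9) applies for all $t<T-k$ and $i\le N-k$. If $N,T\ge2k$, this gives $\mathbb E\,\mathrm{Reg}\ge cNT\,4^{-k\kappa/(\kappa+1)}$. Taking the larger of this bound and (5), and decreasing $c$, proves Theorem 1. ∎

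### C. Proof of Step 3 (Signaling)

In Steps 3–5, constants depend only on $L,\mu,d,V$. The symbol $C$ may change from line to line.

**Lemma 3.** Let $\sigma>0$ and $\|w_{t|t}[j]-w_t[j]\|\le\sigma$ for all $j$. Suppose each node $j$ has a message from an alphabet of size $M$, known to all agents in $\mathcal N^{d+2}[j]$. Each agent can change its nominal input by at most $C\sigma M^{V(d+1)}$ so that the message of every $j$ is determined by the restrictions of $x_{t+1},x_t,w_{t|t}$ to $\mathcal N^{d+2}[j]$.

*Proof.* Call a node *actuated* if its block row of $B$ is nonzero. Every node is within distance $d-1$ of an actuated node, since otherwise its rows of the controllability matrix vanish. Choose a maximal set of actuated nodes at mutual distance at least $3$, and call them *beacons*. Assign each node to a beacon within distance $d+1$. The messages assigned to one beacon can be coded as an integer $0\le m<M'=M^{V(d+1)}$.

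At each beacon, choose a state coordinate whose row of $B$ is nonzero. Write that coordinate of $Bu$ as $\sum_e b_eu_e$, where $e$ runs over the scalar inputs with $b_e\ne0$. There are at most $L^4$ of these. They belong to agents within one hop of the beacon, so no agent serves two beacons.

Put $\Delta=3\sigma$. Move one designated input so that $b_eu_e\equiv\Delta m\pmod{\Delta M'}$, and move each of the others so that $b_eu_e\equiv0\pmod{\Delta M'}$. Each scalar input moves by at most $L\Delta M'$.

The chosen coordinate of $x_{t+1}-Ax_t-w_{t|t}$ is then within $\Delta/3$ of a number congruent to $\Delta m$. Dividing by $\Delta$, rounding, and reducing modulo $M'$ recovers $m$. ∎

Decoding requires no knowledge of the nominal inputs. This is why the required radius does not grow with time.

To see that SPC is local, consider the problem defining $\lambda^{i,t}$ on $W$. It uses initial states and forecasts within distance $2r+3$ of $i$, and registers within distance $2r+4$. These registers are determined by past messages of nodes within distance $3r+4$, hence by observations within distance $3r+d+6$.

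Lemma 3 requires the codewords of $i\in\mathcal S$ to be known to the agents within distance $r+d+2$ of $i$. Each of them can compute these codewords itself if $4r+2d+8\le\kappa$, which holds once $r\ge2d+8$. Finally, $H\le k-2$ ensures that all forecasts used have been issued. Hence SPC is $(k,\kappa)$-local.

### D. Proof of Step 4 (Accuracy of the Registers)

A *site* is a pair $p=(s,j)$. Put $\operatorname{dist}(p,p')=|s-s'|+d_{\mathcal G}(j,j')$. Let $J$ be the linear map

$$
(x_{1:T},u_{0:T-1})\mapsto(x_{s+1}-Ax_s-Bu_s)_{0\le s<T},
$$

with $x_0$ read as zero. The Jacobian of $R$ has the form $P=JDJ^\top$, where $D$ is block diagonal over nodes and times and $L^{-1}I\preceq D\preceq\mu^{-1}I$. The same holds for $R^t$, after filling in the unused future data by any admissible values, and for averages of such Jacobians. A block $P[p,p']$ vanishes unless $|s-s'|\le1$ and $d_{\mathcal G}(j,j')\le2$.

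The next lemma collects standard estimates, in the spirit of [2], [19]. It is proved in Appendix B.

**Lemma 4.** There are constants $C,r_0$ and $0<\rho<\gamma^2<1$ such that:

(a) Every such $P$ satisfies $C^{-1}I\preceq P\preceq CI$. For every set $W$ of sites and every $p\in W$, the principal submatrix $P_W$ satisfies
$$\sum_{p'\in W}\|P_W^{-1}[p,p']\|\,\gamma^{-2\operatorname{dist}(p,p')}\le C.$$

(b) There is a gain $K$ of range $r_0-1$ with $\|K\|\le C$ and $\|(A-BK)^t\|\le C\rho^t$.

These are the $\gamma$ and $K$ used in SPC. By (a), $R^t$ is the gradient of a strongly convex function, so every local problem has a unique solution.

We have $0=R(0)+P\lambda^*$ for an averaged Jacobian $P$, and the blocks of $R(0)$ are bounded. By (a), all blocks of $\lambda^*$ have norm at most $C$. The same then holds for $x^*$ and $u^*$.

If a cost forecast has error at most $\phi$ and $\nabla\hat f(\hat y)=\nabla f(y)$, strong convexity gives

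$$
\mu\|\hat y-y\|\le\|\nabla\hat f(y)-\nabla f(y)\|\le\phi\|y\|. \tag{12}
$$

Applying this at the blocks of $x^*$ and $u^*$ yields, for $s\le t+H$,

$$
\|R^t_s(\lambda^*)[j]\|\le C\sigma\gamma^{-(s-t)_+}. \tag{13}
$$

**Lemma 5.** If the constants $\Gamma$ and $\kappa_0$ are large enough, then for all $t,s$ and $j\in\mathcal S$,

$$
\|\beta^t_s[j]-\lambda^*_s[j]\|\le E_t(s). \tag{14}
$$

Moreover, for all $i$, all $s\le\min(t+H,T-1)$ and all $j\in\mathcal N^{r_0}[i]$,

$$
\|\lambda^{i,t}_s[j]-\lambda^*_s[j]\|\le C_1\big(\gamma^rE_t(s)+\varepsilon\gamma^{-(s-t)_+}\big), \tag{15}
$$

where $C_1$ does not depend on $\Gamma$ or $\kappa_0$.

*Proof.* Take $r\ge r_0$. We first show that (14) at time $t$ implies (15) at time $t$.

Let $e=\lambda^{i,t}-\lambda^*$, and let $P$ be the average Jacobian of $R^t$ along the segment between these two points. Since $R^t(\lambda^{i,t})$ vanishes on $W$,

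$$
e_W=-P_W^{-1}\big(R^t(\lambda^*)_W+P_{W,W^c}\,e_{W^c}\big).
$$

Fix $p=(s,j)$ as in (15). We split the vector in parentheses into three parts, and apply Lemma 4(a) to each.

*Forecast errors.* By (13), the block at $p'$ has norm at most $C\sigma\gamma^{-(s-t)_+}\gamma^{-\operatorname{dist}(p,p')}$. The contribution to $e[p]$ is at most $C\sigma\gamma^{-(s-t)_+}$.

*The boundary at time $t+H+1$, if present.* There $\lambda^{i,t}=0$, so the blocks of $e$ are bounded by $C$. They affect only sites $p'$ at time $t+H$, which satisfy $\operatorname{dist}(p,p')\ge H-(s-t)_+$. The contribution is at most $C\gamma^{H-(s-t)_+}$.

*The remaining boundary.* These sites lie at nodes of $\mathcal S\setminus\Omega_i$, where (14) applies. They affect only sites $p'$ with $\operatorname{dist}(p,p')\ge r-r_0-1$. Since $E_t(s')\le\gamma^{-|s-s'|}E_t(s)$, the block at $p'$ has norm at most $CE_t(s)\gamma^{-\operatorname{dist}(p,p')}$. The contribution is at most $C\gamma^rE_t(s)$.

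Adding the three contributions gives (15).

Now choose $\Gamma\ge4C_1/\gamma$ large enough to bound all blocks of $\lambda^*$. Choose $\kappa_0$ so that $C_1\gamma^r\le\gamma/4$. The right side of (15) is then at most $\frac\gamma2E_t(s)$.

We prove (14) by induction on $t$. It holds at $t=0$ because $E_0(s)\ge\Gamma$. Assume it holds at time $t$.

- If $s\le t$, neither the register nor its scale changes.
- If $s>t+H$, the register is still zero, and $E_{t+1}(s)\ge\Gamma\varepsilon\gamma^{-H}\ge\Gamma$.
- If $t<s\le t+H$, the vector being quantized has norm at most $1+\gamma/2<2$. The new error is therefore at most $\frac\gamma2E_t(s)+\frac\gamma2E_t(s)=E_{t+1}(s)$. ∎

### E. Proof of Step 5 (Stability and Regret)

Write $\theta=h/(h+b)$, with $b$ defined as follows. Let $Q\ge2$ be a constant bounding the number of codewords, and set $\gamma^{-b}=Q^{V(d+1)}$.

Replace $\sigma$ by $\max\{\sigma,\gamma^{(k-2)/\theta}\}$. This makes $\sigma$ positive and changes the claimed bounds only by a constant factor. Let $H$ be the least positive integer with $\gamma^H\le\sigma^\theta$. Then $H\le k-2$, $\gamma^{H-1}\ge\sigma^\theta$, and $\varepsilon\le2\sigma^\theta$.

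Each node carries at most $\lceil H/h\rceil$ codewords. By Lemma 3,

$$
\|u_t[i]-\bar u_t[i]\|\le C\sigma\gamma^{-bH/h}\le C\sigma^{1-b\theta/h}=C\sigma^\theta .
$$

The nominal input of agent $i$ involves only multipliers at times $t-1$ and $t$ within distance $r_0$ of $i$. Inverse gradients of the costs are $1/\mu$-Lipschitz. Hence (12) and (15) give

$$
u_t-u^*_t=-K(x_t-x^*_t)+\zeta_t,\qquad \|\zeta_t\|\le C\sqrt N(\sigma^\theta+\gamma^{r+t}).
$$

It follows that

$$
x_{t+1}-x^*_{t+1}=(A-BK)(x_t-x^*_t)+B\zeta_t,\qquad x_0=x_0^*.
$$

By Lemma 4(b) and $\rho<\gamma$, both $\|x_t-x_t^*\|$ and $\|u_t-u_t^*\|$ are at most $C\sqrt N(\sigma^\theta+\gamma^{r+t})$. Since the blocks of $x^*$ are bounded, this proves (6).

The difference of the two trajectories lies in $\ker J$, which is orthogonal to the gradient of the cost at the optimum. Smoothness therefore gives

$$
\mathrm{Reg}\le\frac L2\Big(\sum_{t=1}^{T}\|x_t-x^*_t\|^2+\sum_{t=0}^{T-1}\|u_t-u^*_t\|^2\Big),
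$$

and (7) follows. ∎

## VII. CONCLUSION

Under Assumptions 1–3, agents with memory and a known error bound can avoid the recurring spatial loss of DTPC without observing anything more. What they cannot avoid in general is a weaker dependence on forecast accuracy. On the transport line, locality raises the centralized regret to the power $\kappa/(\kappa+1)$.

We do not know the best constant $b$ in Theorem 3, or whether the factor $\log V(\kappa)$ is needed on general graphs. The upper bounds also rely on a known pointwise error bound and on shared forecasts. Removing either requirement is open.

## APPENDIX

### A. Proof of Lemma 1

Put $m=\lfloor r/4\rfloor$. The hypothesis gives $(1+1/h)^m\ge2^{m/h}>V(r)$.

Start with $U=\mathcal V$. While $U$ is nonempty, pick $v\in U$ and let $U_a=U\cap\mathcal N^{2a}[v]$. Some $a<m$ satisfies $|U_{a+1}|\le(1+1/h)|U_a|$, since otherwise $|U_m|>V(r)$. Make $U_a$ a cell, add $U_{a+1}\setminus U_a$ to $\mathcal S$, and remove $U_{a+1}$ from $U$.

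The remaining nodes are at distance at least $3$ from the new cell. The set $U_{a+1}$ has diameter at most $4m\le r$. Since $h|U_{a+1}\setminus U_a|\le|U_a|$, the new teams fit inside $U_a$.

For a product of $D$ paths, let $\ell=\lfloor r/D\rfloor\ge2Dh$. Cut each path into consecutive intervals of $\ell$ nodes, the last possibly shorter. Mark positions $\ell-1$ and $\ell$ of each interval when they are present, and let $\mathcal S$ be the set of nodes with a marked coordinate.

Each resulting box has diameter at most $r$, and at most a fraction $2D/\ell\le1/h$ of it lies in $\mathcal S$. Take the unmarked parts of the boxes as cells, and choose the teams within each box. ∎

### B. Proof of Lemma 4

By Assumption 1, any state $y$ can be steered to zero in $d$ steps along a state and input trajectory of norm at most $C\|y\|$. Given a right-hand side $(y_s)$, apply this to each impulse $y_s$, discard anything beyond the horizon, and add the responses. At most $d$ responses overlap at any time. We obtain $z$ with $Jz=y$ and $\|z\|\le C\|y\|$.

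Hence $JJ^\top\succeq C^{-1}I$. Also $\|J\|\le1+2L$. Both bounds hold for $T=\infty$ as well, and they give $C^{-1}I\preceq P\preceq CI$.

In the series

$$
P_W^{-1}=C^{-1}\sum_{n\ge0}(I-P_W/C)^n,
$$

the $n$th power has norm at most $(1-C^{-2})^n$. It vanishes between sites at distance greater than $3n$. Thus $\|P_W^{-1}[p,p']\|\le C\rho^{\operatorname{dist}(p,p')}$ for a constant $\rho<1$. At most $(2n+1)V(n)$ sites lie at distance $n$ from $p$, so (a) holds for any fixed $\gamma\in(\sqrt\rho,1)$.

For (b), consider infinite-horizon LQR with identity weights. By $d$-step steering, its value matrix satisfies $I\preceq\Pi\preceq CI$. By the Bellman equation, its optimal closed loop $A-BK^*$ contracts the norm $(x^\top\Pi x)^{1/2}$ by a factor of at most $(1-1/C)^{1/2}$.

The optimal trajectory is the least-norm solution $J^\top(JJ^\top)^{-1}(Ax_0,0,\dots)$. Truncate the series for $(JJ^\top)^{-1}$ after $n$ terms and read off the first input. This gives a gain of range $2n+2$ whose distance from $K^*$ is exponentially small in $n$. For a large enough constant $n$, the closed loop is still a uniform contraction in the same norm. Increasing $\rho$ if necessary, and then choosing $\gamma$, completes the proof. ∎

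### C. Proof of Theorem 2

The lower bound follows from Theorem 1.

For the upper bounds, let $v_s[j]$ be the first forecast of $w_s[j]$, clipped to $[-1,1]$ and extended by zero outside its index range. Define $\hat g$ from $v$ as before, so that $|\hat g|\le2$ and $|g-\hat g|\le2\sigma$. Each agent uses an estimate of $\hat g_t[i]$ as its nominal $a_t[i]$. By Lemma 2, it suffices to bound $|a-g|$. During an initial period whose length does not depend on $T$, the estimate may be zero.

On the line, agent $j$ can send an integer $0\le q<2^\Lambda$ by moving its input so that $u_t[j]\equiv3\sigma q\pmod{3\sigma2^\Lambda}$. Agents $j-\kappa,\dots,j-1$ decode it at the next step from $x_{t+1}[j]-x_t[j-1]-w_{t|t}[j]$. Thus broadcasting $\Lambda$ bits per step adds $O(\sigma2^\Lambda)$ to $|a-g|$.

**1) Exact forecasts.** Here any positive number can replace $\sigma$ in the code, so the cost of signaling can be made negligible. At each step, each agent repeats every value of $v$ that it knows, to precision $2^{-k}$. These values travel $\kappa$ nodes per step.

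For $t\ge k$, agent $i$ therefore knows $v_{t+n}[i+n]$ whenever $n\le(k-n)\kappa$. Summing these terms gives $|a-g|=O(2^{-k\kappa/(\kappa+1)})$.

**2) Long prediction horizon.** Let $\sigma>0$ and $n=\kappa\lceil\log_2(1/\sigma)/(\kappa+1)\rceil$. A *sweep* for an interval $[t_1,t_1+n^2)$ evaluates

$$
\tilde g_s[j]=v_s[j]+\tfrac12\tilde g_{s+1}[j+1]
$$

backward, starting from $\tilde g=0$ at $s=t_1+n^2+n$.

In one *round*, every agent broadcasts its current $\tilde g_s[j]$, rounded toward zero to a multiple of $2^{-n}$. This takes $n+3$ bits. From the values of agents $j+1,\dots,j+\kappa$ and the forecasts it sees, agent $j$ computes $\tilde g_{s-1}[j],\dots,\tilde g_{s-\kappa}[j]$. A sweep thus takes $(n^2+n)/\kappa$ rounds. The recursion halves errors at each step, so $|\tilde g-\hat g|=O(2^{-n})$ on the interval.

Run the sweeps for $n+1$ consecutive intervals together, allowing $n\kappa$ time steps per round. This requires

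$$
\Lambda=\Big\lceil\frac{(n+1)(n+3)}{n\kappa}\Big\rceil\le\frac n\kappa+8 .
$$

The computation lasts $(n+1)n^2$ steps, exactly the length of the block it covers. Each block can therefore be prepared during the preceding one, provided $k\ge2(n+1)n^2+n$. Since $n\le\kappa+\log_2(1/\sigma)$, the hypothesis on $k$ suffices. We obtain

$$
|a-g|=O\big(2^{-n}+\sigma2^{n/\kappa}\big)=O\big(\sigma^{\kappa/(\kappa+1)}\big).
$$

**3) The general case.** We may replace $\sigma$ by $2^{-m}$. If $m\le4$, the zero estimate suffices. Otherwise let $n=\lfloor(m-2)\kappa/(\kappa+1)\rfloor$, so that $n+\lceil n/\kappa\rceil\le k-1$. Let $\ell$ be a power of two within a factor two of $\sqrt{m\log m}$.

For integers $\tau,e$ with $e\equiv\tau\pmod\ell$, define

$$
\Sigma_{\tau,e}[j]=\sum_{j'=j}^{e}\big\lfloor2^{e-j'}v_{\tau+j'}[j']\big\rfloor ,
$$

where an empty sum is zero. For $j\ge e-n$,

$$
\big|\Sigma_{\tau,e}[j]-2^{e-j}\hat g_{\tau+j}[j]\big|\le n+2. \tag{16}
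$$

Consequently, $|\Sigma_{\tau,e}[j]-2^\ell\Sigma_{\tau,e-\ell}[j]|\le(2^\ell+1)(n+2)$. As in coding with side information [20], an agent that knows $\Sigma_{\tau,e-\ell}[j]$ can therefore recover $\Sigma_{\tau,e}[j]$ from its residue modulo $M=2^{\ell+2}(n+3)$.

For each integer $0\le q\le n/\kappa$, agent $e-q\kappa$ broadcasts the residue of $\Sigma_{\tau,e}[e-q\kappa]$ at time $\tau+e-k+1+q$. Each listener obtains its own residue by adding the terms that it sees. All these forecasts have been issued by the starting time $\tau+e-k+1$. Residues at positions beyond $N$ are zero and need no transmission. Relays with a negative starting time are omitted, which affects only the first $k$ steps.

An agent $j\in[e-n,e]$ has its residue by time

$$
\tau+e-k+1+\lceil(e-j)/\kappa\rceil\le\tau+j .
$$

Starting from the empty sums, it recovers $\Sigma_{\tau,e}[j]$ for every admissible $e\le j+n$ by time $\tau+j$. By (16), the largest such $e$ determines $\hat g_{\tau+j}[j]$ to within $(n+2)2^{\ell-n}$.

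It remains to bound the load. Agent $j$ transmits at time $t$ only for those $q$ with

$$
(2\kappa+1)q\equiv t+k-1-2j\pmod\ell .
$$

Since $\ell$ is a power of two, there are at most $n/(\kappa\ell)+1$ such values, and each determines $(\tau,e)$. Hence

$$
\Lambda\le\Big(\frac n{\kappa\ell}+1\Big)\lceil\log_2M\rceil\le\frac m{\kappa+1}+O\big(\sqrt{m\log m}\big).
$$

The estimation error and the signaling perturbation are thus both at most $2^{-m\kappa/(\kappa+1)+O(\sqrt{m\log m})}$. Lemma 2 completes the proof. ∎
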